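# Approximating Concave Mixed-Integer Quadratic Programming in Time Single-Exponential in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a concave quadratic polynomial of rank $k$ over the mixed-integer points of a polyhedron, with $p$ integer variables. Del Pia showed that an $\epsilon$-approximate solution, with error measured against the range of the objective, can be found by solving $O(2^p\lceil\sqrt{k/\epsilon}\rceil^k)$ mixed-integer linear programs. We remove the factor $k^{k/2}$. After a preprocessing phase that is independent of $\epsilon$ and takes polynomial time for fixed $p$, our randomized algorithm solves $O(k^3 2^p\epsilon^{-k/2})$ such programs. For $\epsilon$ bounded away from one, it can be derandomized at a cost quasi-polynomial in $k$.

We also prove two lower bounds, both for $p=0$. With oracle access to the polyhedron, $\frac23\epsilon^{-k/2}-1$ calls are necessary. For explicit instances and every fixed rational $\epsilon\in(0,1)$, the Strong Exponential Time Hypothesis implies that the base $\epsilon^{-1/2}$ cannot be improved by more than a factor $\sqrt e$.

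*Key words:* mixed-integer quadratic programming; approximation algorithms; fine-grained complexity

## 1 Introduction

An instance of *Concave Mixed-Integer Quadratic Programming* (Concave MIQP) has the form

$$
\begin{aligned}
\text{minimize}\quad & g(x):=x^\top Hx+h^\top x\\
\text{subject to}\quad & Wx\ge w\\
& x\in\mathbb Z^p\times\mathbb R^{n-p},
\end{aligned}\tag{1}
$$

with rational data and a symmetric negative semidefinite matrix $H$. We write $\varphi$ for the size of the instance and $k$ for the rank of $H$, which is also its number of negative eigenvalues.

The case $k=0$ is Mixed-Integer Linear Programming (MILP), which is polynomially solvable for fixed $p$ [14]. We assume $k\ge1$. The problem is then $\mathcal{NP}$-hard already for $k=1$ and $p=0$ [16], but it has a fully polynomial approximation scheme when $k$ and $p$ are fixed [5, 20]. This paper asks how the cost of approximation must grow with $k$. The dimension $n$ is unrestricted.

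### 1.1 Our contribution

Suppose that (1) is feasible and bounded. Let $g^*$ and $g_{\max}$ be the minimum and the supremum of $g$ over the feasible region. As in [5, 20], a feasible point $x^\diamond$ is an *$\epsilon$-approximate solution* if

$$g(x^\diamond)-g^*\le\epsilon\,(g_{\max}-g^*).$$

Infeasible and unbounded instances must be reported as such.

Throughout, $\epsilon\in(0,1)$ is rational. Let $\tau$ bound the time to solve a MILP with $p$ integer variables whose size is a suitable fixed polynomial in $\varphi$ and the size of $\epsilon$. We take $\tau$ to be at least this polynomial. The main theorem of Del Pia [5] gives an $\epsilon$-approximate solution in time

$$O\Big(2^p\big\lceil\sqrt{k/\epsilon}\,\big\rceil^k\tau\Big).\tag{2}$$

Our main result replaces the factor $k^{k/2}$ in (2) by a polynomial.

**Theorem 1.**

(i) *There is a randomized algorithm that, with probability at least $2/3$, finds an $\epsilon$-approximate solution to Concave MIQP (1) in time*
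$$O\big(k^3\,2^p\,\epsilon^{-k/2}\,\tau\big)+f(p)\,\varphi^{O(1)}.$$
*Here $f$ depends only on $p$, and the hidden constants are absolute.*

(ii) *For every fixed $\epsilon_0<1$, there is a deterministic algorithm for $\epsilon\le\epsilon_0$ that satisfies the same bound with $k^{O(\log k)}$ in place of $k^3$. The constants in the first term then depend on $\epsilon_0$.*

The second term pays for a preprocessing phase that solves convex MIQPs. If only a MILP solver is to be used, this term can be dropped at the price of replacing $\epsilon^{-k/2}$ by $(4/\epsilon)^{k/2}$ (Remark 1). For fixed $k$, our bound and (2) have the same order in $\epsilon$. The gain is in the dependence on the rank, and the next two results show that little more can be gained there.

A *convex oracle* for a polytope $P$ receives a polyhedron $C$ and a real-valued convex function. It returns a minimizer of the function on $P\cap C$, or reports that $P\cap C$ is empty. For $p=0$ and bounded feasible regions, both our algorithm and that of [5] can be run with such an oracle. In this model, the number of calls in Theorem 1(i) is optimal up to a factor $O(k^3)$.

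**Theorem 2.** *Let $p=0$ and $k\ge1$. Suppose that a randomized algorithm accesses the feasible polytope only through a convex oracle and makes at most $T$ calls. If, for every instance of rank $k$ and every convex oracle for it, the algorithm finds an $\epsilon$-approximate solution with probability at least $2/3$, then $T\ge\frac23\epsilon^{-k/2}-1$.*

For algorithms that read the constraints, we use two standard hypotheses [11]. The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$. Its strong form (SETH) says that for every $\delta>0$ there is $\ell$ such that $\ell$-SAT cannot be solved in time $O(2^{(1-\delta)N})$.

**Theorem 3.** *Fix any rational $\epsilon\in(0,1)$. Consider the problem of finding an $\epsilon$-approximate solution to (1) when $p=0$ and the feasible region is bounded.*

(i) *Under ETH, it cannot be solved in time $2^{o(k)}\varphi^{O(1)}$.*

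(ii) *Under SETH, it cannot be solved in time $c^k\varphi^{O(1)}$ for any constant $c$ with $1\le c<\sqrt{e^{\epsilon-1}/\epsilon}$.*

*The same holds for randomized algorithms under the randomized forms of the hypotheses.*

Thus, under SETH and for fixed $p$ and $\epsilon$, the best base of the exponential lies between $(e\epsilon)^{-1/2}$ and $\epsilon^{-1/2}$. We do not close this constant gap, and we do not claim that the factor $2^p$ is optimal.

For fixed $p$ and $\epsilon$, bound (2) is polynomial only when $k=O(\log\varphi/\log\log\varphi)$. Under ETH, the true threshold is logarithmic rank.

**Corollary 1.** *Fix $p$ and $\epsilon$. An $\epsilon$-approximate solution to (1) can be found in deterministic polynomial time if $k=O(\log\varphi)$. Under ETH, no polynomial-time algorithm does so for all instances with $k\le\alpha(\varphi)\log\varphi$, where $\alpha$ is any function tending to infinity.*

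The algorithm rests on a geometric fact. In the metric defined by $-H$, the feasible region is covered by at most $2^p$ computable balls of squared radius $g_{\max}-g^*$. It matters that no constant is lost here, since any such constant would be raised to the power $k/2$. We then cover these balls by smaller ones, and solve one MILP for each small ball.

### 1.2 Related approximation algorithms

Vavasis [20] proved (2) for $p=0$. Del Pia [5] extended it to mixed-integer problems by splitting the feasible points according to parity. He later treated indefinite objectives of fixed rank [6], and recently all objectives that are bounded below on the feasible region and have a fixed number of negative eigenvalues [8]. These two results enlarge the class of objectives, and they too rely on mesh partition and linear underestimators. To our knowledge, (2) has remained the best published bound for the concave case, even for $p=0$. Our algorithm applies to concave objectives only.

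Maximizing a Euclidean norm is a closely related homogeneous problem. Brieden et al. [4] determine how well it can be approximated in oracle-polynomial time, and Knauer, König, and Werner [12] study it with the dimension as parameter. Replacing a ball by finitely many linear objectives, and hiding a vertex from an oracle, are familiar ideas in that setting. We use both. Nearly optimal coverings of a ball by smaller balls go back to Rogers [17]. We prove the algorithmic versions that we need.

Our decomposition is an optimality certificate for *maximizing* $g$. Certificates with $2^p$ half-spaces for mixed-integer convex problems are due to Baes, Oertel, and Weismantel [1] and Basu et al. [2], and descend from Doignon's theorem [9]. Our greedy construction follows their idea. What we add is control of the encoding size, and the observation that such a certificate yields balls of the right radius for the nonconvex minimization problem.

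The reduction behind Theorem 3 uses multilevel concatenated codes, introduced by Blokh and Zyablov [3], with nested list-decodable inner codes as in Guruswami and Rudra [10]. We combine them with local distributions in the style of Sherali and Adams [19] and with polynomial fingerprints. Neither the PCP theorem nor a gap hypothesis is needed.

## 2 Description of the algorithm

This section proves Theorem 1. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^b$ for the closed unit ball of $\mathbb R^b$, and $z(x)$ for the first $p$ coordinates of $x$. We set $\kappa:=1+1/k$, so that $2\le\kappa^k\le e$.

### 2.1 Diagonalization

Symmetric Gaussian elimination gives, in polynomial time, a rational decomposition $-H=\sum_{i=1}^k\delta_ib_ib_i^\top$ with all $\delta_i>0$ (see [5, 6]). Choose rationals $c_i$ of polynomial size with $c_i^2\le\delta_i\le\kappa c_i^2$. Let $B$ have rows $c_ib_i^\top$, and let $D$ be diagonal with entries $\delta_i/c_i^2$. Writing $\|y\|_D^2:=y^\top Dy$, we have

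$$g(x)=h^\top x-\|Bx\|_D^2,\qquad \|y\|^2\le\|y\|_D^2\le\kappa\|y\|^2.\tag{3}$$

### 2.2 Boundedness

One MILP decides feasibility. By [5, Section 2.2], another $2k+1$ MILPs decide whether (1) is unbounded. Assume from now on that (1) is feasible and bounded.

The polyhedron $\{x:Wx\ge w\}$ is the sum of a polytope and a cone with integer generators, where all vertices and generators have size polynomial in $\varphi$ [18, Theorem 10.2]. By Carathéodory's theorem, a feasible $x$ is a point of the polytope plus a combination $\sum_i\lambda_ir^i$ of at most $n$ generators, with $\lambda_i\ge0$. Put $r:=\sum_i\lfloor\lambda_i\rfloor r^i$ and $x':=x-r$. Then $\|x'\|_\infty\le M$, for a computable integer $M$ of polynomial size that does not depend on $x$.

All points $x'+sr$ with $s=0,1,2,\dots$ are feasible. The concave sequence $g(x'+sr)$ is therefore bounded below, hence nondecreasing, and so $g(x')\le g(x)$.

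Consequently, adding the constraints $\|x\|_\infty\le M$ preserves $g^*$ and does not increase $g_{\max}$. It suffices to approximate the restricted problem. We denote its polytope by $P$, its feasible set by $\mathcal F$, and an optimal solution by $x^*$. We set

$$\Delta:=\max\{g(x):x\in\mathcal F\}-g^*.$$

### 2.3 Decomposition

**Proposition 1.** *In time $f(p)\varphi^{O(1)}$ we can compute points $x^1,\dots,x^m\in\mathcal F$ and vectors $s_1,\dots,s_m\in\mathbb Q^p$, each of size polynomial in $\varphi$, with $m\le2^p$ and the following properties. The subregions*

$$\mathcal F_j:=\{x\in\mathcal F: s_j^\top(z(x)-z(x^j))\le0\}$$

*cover $\mathcal F$, and $\|B(x-x^j)\|_D^2\le\Delta$ for every $x\in\mathcal F_j$.*

*Proof.* We write $z^j$ for $z(x^j)$. In iteration $j=1,2,\dots$ we consider the points not yet covered,

$$\mathcal U_j:=\{x\in\mathcal F: s_i^\top(z(x)-z^i)>0\text{ for all }i<j\}.$$

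This set is a finite union of polytopes. If it is empty, we stop. Otherwise, let $z^j$ be the lexicographically smallest value of $z(x)$ among the maximizers of $g$ on $\mathcal U_j$. Compute a maximizer $x^j$ of $g$ on the slice $\{x\in P:z(x)=z^j\}$. The whole slice lies in $\mathcal U_j$, so $x^j$ also maximizes $g$ on $\mathcal U_j$.

By first-order optimality, $x^j$ maximizes the linear function $\nabla g(x^j)^\top x$ on the slice. Take an optimal dual solution of this linear program, and let $s_j$ be the multipliers of the equations $z(x)=z^j$. Duality gives

$$\nabla g(x^j)^\top(x-x^j)\le s_j^\top(z(x)-z^j)\qquad\text{for all }x\in P.$$

Since $g(x)=g(x^j)+\nabla g(x^j)^\top(x-x^j)-\|B(x-x^j)\|_D^2$, we obtain

$$g(x)+\|B(x-x^j)\|_D^2\le g(x^j)+s_j^\top(z(x)-z^j)\qquad\text{for all }x\in P.\tag{4}$$

For $x\in\mathcal F_j$, this yields $\|B(x-x^j)\|_D^2\le g(x^j)-g(x)\le\Delta$.

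**Claim 1.** *No two of the vectors $z^j$ are congruent modulo $2$.*

*Proof of claim.* Suppose that $z^i\equiv z^j \pmod 2$ with $i<j$. Then $\bar x:=(x^i+x^j)/2$ lies in $\mathcal F$. We first show that $\bar x\in\mathcal U_j$.

Let $l<j$. We have $s_l^\top(z^j-z^l)>0$, so it suffices to check that $s_l^\top(z^i-z^l)\ge0$. For $l<i$ this holds because $x^i\in\mathcal U_i$, and for $l=i$ it is trivial. For $l>i$, inequality (4) gives $s_l^\top(z^i-z^l)\ge g(x^i)-g(x^l)$, which is nonnegative because $\mathcal U_l\subseteq\mathcal U_i$. Hence $\bar x\in\mathcal U_j$.

The choice of $x^j$, concavity, and $g(x^i)\ge g(x^j)$ now give

$$g(x^j)\ge g(\bar x)\ge\tfrac12\big(g(x^i)+g(x^j)\big)\ge g(x^j).$$

So $g(x^i)=g(\bar x)=g(x^j)$. In particular, $x^j$ was a maximizer in iteration $i$. Also $z^j\ne z^i$, since $s_i^\top(z^j-z^i)>0$. Thus $z^i$ is lexicographically smaller than $z^j$, and therefore so is $z(\bar x)$. This contradicts the choice of $z^j$. ◇

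By Claim 1, the procedure stops after producing $m\le2^p$ subregions, and these cover $\mathcal F$.

It remains to bound the running time. The vectors $x^j$ and $s_j$ are computed from the input and $z^j$ alone, by convex quadratic programming [13] and linear programming. Since $\|z^j\|_\infty\le M$, their sizes are polynomial in $\varphi$, uniformly in $j$.

After scaling $s_i$ to an integer vector, each strict inequality defining $\mathcal U_j$ can be written with "$\ge1$" in place of "$>0$". Maximizing $g$ on $\mathcal U_j$ is therefore a convex MIQP of size $2^p\varphi^{O(1)}$. Binary search on successive coordinates finds $z^j$ with $O(1+p\log M)$ such problems. By [7, Theorem 3], a convex MIQP can be solved exactly in time bounded by a function of $p$ times a fixed polynomial in its size. □

### 2.4 Covering a ball

**Lemma 1.** *Let $r\in(0,1)$ and $\lambda:=\sqrt{1-r^2}$, and let $a$ be uniformly distributed in $\lambda\mathbb B^b$. For every $u\in\mathbb B^b$,*

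$$\Pr[\|a-u\|\le r]\ge r^b/(3b).$$

*Proof.* On any line parallel to $u$, the balls $\lambda\mathbb B^b$ and $u+r\mathbb B^b$ cut out intervals whose centers are $\|u\|$ apart. The volume of their intersection is therefore nonincreasing in $\|u\|$, and we may assume $\|u\|=1$.

Both balls contain the $(b-1)$-dimensional disc of radius $\lambda r$ that is centered at $\lambda^2u$ and orthogonal to $u$. Both also contain $(1-r)u$ and $\lambda u$, which lie on opposite sides of the disc. Let $V_b$ be the volume of $\mathbb B^b$, with $V_0=1$. The double cone spanned by the disc and these two points has volume

$$V_{b-1}(\lambda r)^{b-1}(\lambda+r-1)/b.$$

We have $\lambda+r-1=2\lambda r/(\lambda+r+1)\ge2\lambda r/3$ and $V_b\le2V_{b-1}$. Dividing by $V_b\lambda^b$ gives the result. □

**Proposition 2.** *Let $r\in(0,1)$ be rational.*

(i) *We can generate a random set $A\subset\mathbb Q^k$ of $O(kr^{-k})$ points such that each fixed $u\in\mathbb B^k$ is within distance $r$ of $A$ with probability at least $2/3$.*

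(ii) *If $r\le r_0$ for a fixed $r_0<1$, we can deterministically compute a set $A\subset\mathbb Q^k$ of $O(k^{O(\log k)}r^{-k})$ points such that every $u\in\mathbb B^k$ is within distance $r$ of $A$.*

*The points have size polynomial in $k$ and the size of $r$. The running time is the stated cardinality bound times such a polynomial.*

*Proof.* Let $r_1:=r/\kappa^3$, so that $r_1^{-k}\le e^3r^{-k}$.

(i) Consider the distribution of Lemma 1 for $r_1$ and $b=k$. It is the law of $\lambda U^{1/k}Z/\|Z\|$, with $Z$ standard normal and $U$ uniform in $[0,1]$. Evaluating this expression with polynomially many random bits and digits gives a rational point within $r_1/k$ of the exact sample, outside an event of probability at most $r_1^k/(6k)$. By Lemma 1, the rational point is within $\kappa r_1\le r$ of $u$ with probability at least $r_1^k/(6k)$. Among $\lceil12kr_1^{-k}\rceil$ independent samples, all miss with probability at most $e^{-2}<1/3$.

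(ii) If $k$ is below a constant depending on $r_0$, a grid of spacing $r/k$ suffices. So assume that $k$ is large.

We first cover $\mathbb B^b$ for $b\le k$. Let $G:=\mathbb B^b\cap(r_1/k^2)\mathbb Z^b$. Rounding coordinates toward zero maps $\mathbb B^b$ into $G$ and moves each point by at most $r_1/k$. Consider the set cover instance with ground set $G$ and sets $G\cap(a+\kappa r_1\mathbb B^b)$, for $a\in G$. Each set has at most $(5k^2)^b$ elements.

Give the set with center $a$ a weight equal to $3br_1^{-b}$ times the probability that the random point of Lemma 1, for radius $r_1$, is rounded to $a$. By that lemma, these weights form a fractional cover, of value $3br_1^{-b}$. When all sets have at most $s$ elements, the greedy algorithm finds a cover of size at most $1+\ln s$ times the value of any fractional cover [15]. With $|G|^{O(1)}$ operations we thus obtain a set $A_b$ of $k^{O(1)}r_1^{-b}$ centers. Every point of $\mathbb B^b$ is within $\kappa r_1+r_1/k\le\kappa^2r_1$ of $A_b$.

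Now split the $k$ coordinates into $t\le k$ blocks of sizes $b_1,\dots,b_t\le\lceil k/t\rceil$, and define

$$A:=\big\{(\rho_1a_1,\dots,\rho_ta_t): a_i\in A_{b_i},\ \rho_i\in\{0,1/k^2,2/k^2,\dots,1\}\big\}.$$

Then $|A|\le k^{O(t)}r_1^{-k}$. Given $u=(u_1,\dots,u_t)\in\mathbb B^k$, let $\rho_i$ be $\|u_i\|$ rounded up to a multiple of $1/k^2$. The vector $\rho$ has norm at most $1+\sqrt t/k^2\le\kappa$. Choose $a_i\in A_{b_i}$ with $\|u_i-\rho_ia_i\|\le\rho_i\kappa^2r_1$. The resulting point of $A$ is within $\kappa^3r_1=r$ of $u$.

Each run of the greedy algorithm takes at most $(k/r)^{c_0k/t}$ operations, for an absolute constant $c_0$. Choose $t:=\lceil2c_0\ln k/\ln(1/r_0)\rceil$. As $k$ is large, $2c_0\le t\le k$. Hence

$$(k/r)^{c_0k/t}\le r_0^{-k/2}\,r^{-k/2}\le r^{-k}.\qquad\square$$

### 2.5 Approximation in the subregions

For $a\in\mathbb Q^k$, define

$$g_a(x):=g(x)+\|Bx-a\|_D^2=h^\top x-2a^\top DBx+a^\top Da.$$

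This is an affine overestimator of $g$. A minimizer $x_a$ of $g_a$ on $\mathcal F$ is found by one MILP. By (3), it satisfies

$$g(x_a)\le g_a(x_a)\le g_a(x^*)\le g^*+\kappa\|Bx^*-a\|^2.\tag{5}$$

Choose a rational $r$ of polynomial size with $\kappa^{-3}\sqrt\epsilon\le r\le\kappa^{-2}\sqrt\epsilon$, and construct $A$ by Proposition 2. For each subregion $\mathcal F_j$, the algorithm performs two steps.

1. Compute $\omega_j:=\max\{\|B(x-x^j)\|_\infty:x\in\mathcal F_j\}$ by solving $2k$ MILPs.
2. For every $\rho\in\{\omega_j\kappa^i:i=0,\dots,\lceil k\log_2k\rceil\}$ and every $a\in Bx^j+\rho A$, compute $x_a$.

It returns a point $x^\diamond$ of smallest objective value among all the $x_a$.

*Proof of Theorem 1.* Choose $j$ with $x^*\in\mathcal F_j$, and let $R:=\max\{\|B(x-x^j)\|:x\in\mathcal F_j\}$. Proposition 1 and (3) give $R^2\le\Delta$. Since $\omega_j\le R\le\sqrt k\,\omega_j$ and $\kappa^k\ge2$, one of the values $\rho$ in Step 2 satisfies $R\le\rho\le\kappa R$.

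Write $Bx^*=Bx^j+\rho u$ with $u\in\mathbb B^k$. The vector $u$ does not depend on $A$. Hence $u$ is within $r$ of $A$ with probability at least $2/3$ if we use Proposition 2(i), and with certainty if we use Proposition 2(ii) with $r_0=\sqrt{\epsilon_0}$. In that event, some $a$ in Step 2 has $\|Bx^*-a\|\le\rho r$, and (5) gives

$$g(x^\diamond)-g^*\le\kappa\rho^2r^2\le\kappa^3R^2\cdot\kappa^{-4}\epsilon\le\epsilon\Delta.$$

Apart from Proposition 1, the algorithm solves $O(2^pk^2|A|)$ MILPs. Each has $p$ integer variables and size polynomial in $\varphi$ and the size of $\epsilon$. Since $r^{-k}\le e^3\epsilon^{-k/2}$, both running times follow. □

**Remark 1.** To avoid convex MIQPs, use as subregions the nonempty parity classes of $\mathcal F$, as in [5]. Let $x^j$ be any point of the $j$-th class, found by one MILP. For $x$ in that class, the midpoint $\bar x$ of $x$ and $x^j$ is feasible, so

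$$\tfrac14\|B(x-x^j)\|_D^2=g(\bar x)-\tfrac12\big(g(x)+g(x^j)\big)\le\Delta.$$

Thus $R^2\le4\Delta$, and the proof above applies if $r$ is chosen for $\epsilon/4$ instead of $\epsilon$. The total time of the randomized algorithm is then $O(k^32^p(4/\epsilon)^{k/2}\tau)$.

## 3 Lower bounds

### 3.1 Oracle algorithms

*Proof of Theorem 2.* We use variables $(y,\zeta)\in\mathbb R^k\times\mathbb R$ and the objective $g(y,\zeta):=\zeta-\|y\|^2$. Fix $\epsilon'\in(\epsilon,1)$, and let

$$K:=\{(y,\zeta):\|y\|^2+\epsilon'\le\zeta\le1\}.$$

As $K$ is compact and convex, there is a rational polytope $P_0$ with

$$K\subseteq P_0\subseteq\{(y,\zeta):\|y\|^2+\epsilon<\zeta\le1\}.$$

For rational $u$ with $\|u\|<1$, let $\hat u:=(u,\|u\|^2)$ and $P_u:=\operatorname{conv}(P_0\cup\{\hat u\})$. On $P_u$ we have $0\le g\le1$, and $g(\hat u)=0$. So every $\epsilon$-approximate solution for $P_u$ has value at most $\epsilon$, and lies outside $P_0$.

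**Claim 2.** *If a convex set $S$ is disjoint from $P_0$, then all $u$ with $P_u\cap S\ne\emptyset$ lie in one ball of radius $\sqrt{\epsilon'}$.*

*Proof of claim.* We may assume $S\neq\emptyset$. Take a nonconstant affine function $\psi$ with $\psi\le0$ on $P_0$ and $\psi\ge0$ on $S$. A point of $P_u\cap S$ is a convex combination of $\hat u$ and a point of $P_0$, with positive weight on $\hat u$. If such a point exists, then $\psi(\hat u)\ge0$.

Let $(a,\zeta)$ maximize $\psi$ on $K$. Slater's condition holds for $K$. Therefore $\nabla\psi=\alpha(2a,-1)+\beta(0,1)$ with $\alpha,\beta\ge0$ not both zero, where $\alpha(\zeta-\|a\|^2-\epsilon')=0$ and $\beta(\zeta-1)=0$. Hence

$$0\le\psi(\hat u)-\psi(a,\zeta)=\alpha\big(\epsilon'-\|u-a\|^2\big)+\beta\big(\|u\|^2-1\big).$$

Since $\|u\|<1$, this forces $\alpha>0$ and $\|u-a\|^2\le\epsilon'$. ◇

Fix an oracle for $P_0$, and let the oracle for $P_u$ give the same answer whenever that answer is correct for $P_u$. Consider a call with polyhedron $C$ and convex function $F$. If the answer for $P_0$ is a point $x_0$, put $S:=\{x\in C:F(x)<F(x_0)\}$. If the answer is "empty", put $S:=C$. In both cases $S$ is convex and disjoint from $P_0$, and the answer is correct for $P_u$ unless $P_u$ meets $S$.

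Now fix the random bits and run the algorithm on $P_0$. If it succeeds on $P_u$ with the same bits, then either one of its at most $T$ calls is answered differently, or its output on $P_0$ lies in $P_u\setminus P_0$. By Claim 2, all such $u$ lie in $T+1$ balls of radius $\sqrt{\epsilon'}$.

Draw $u$ uniformly from the points of a rational grid in the open unit ball. As the grid spacing tends to zero, each of these balls has probability at most $(\epsilon')^{k/2}+o(1)$, uniformly in its center. Averaging over the random bits gives $2/3\le(T+1)(\epsilon')^{k/2}$. Finally, let $\epsilon'$ tend to $\epsilon$. □

### 3.2 Explicit instances

Define $\Gamma(\epsilon):=\frac12(\ln(1/\epsilon)-1+\epsilon)$, which is positive on $(0,1)$. Theorem 3 follows from the next reduction.

**Proposition 3.** *Fix $\epsilon\in(0,1)$, an integer $\ell\ge3$, and constants $\gamma>0$ and $0<\Gamma'<\Gamma(\epsilon)$. Given an $\ell$-CNF formula on $N$ variables, with $N$ sufficiently large, we can construct in deterministic time $O(2^{\gamma N})$ an instance of (1) with $p=0$, a bounded feasible region, and rank at most $N\ln2/\Gamma'$, such that:*

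(a) *$0\le g\le1$ on the feasible region;*

(b) *if the formula is satisfiable, some feasible point has $g=0$;*

(c) *if the formula is unsatisfiable, no feasible point has $g\le\epsilon$.*

The objective will be the variance of a random point of a code. We begin with that code.

**Lemma 2.** *Fix an integer $m\ge1$ and rationals $\theta\in(0,1)$ and $\nu\in(1,1/\theta)$. There is a constant $L$ with the following property. Given $d\ge1$ and a set $\Sigma$ with $|\Sigma|\le\nu^d$, we can compute in time $2^{O(d)}$ a map $v:\Sigma^m\to\mathbb B^d\cap\mathbb Q^d$ such that, for all $y\in\mathbb B^d$, all $j\in\{1,\dots,m\}$, and all fixed $\sigma_{j+1},\dots,\sigma_m$, at most $L$ choices of $(\sigma_1,\dots,\sigma_j)$ satisfy $\|v(\sigma)-y\|\le\theta^j$.*

*Proof.* Choose a rational $\eta\in(0,1)$ so small that

$$\xi:=\max_{1\le j\le m}\ \nu^j\,\frac{\theta^j+2\eta}{1-\eta}<1.$$

Let $G:=\mathbb B^d\cap(\eta/\lceil\sqrt d\rceil)\mathbb Z^d$. Every point of $\mathbb B^d$ is within $\eta$ of $G$. The grid cubes centered at points of $G$ cover $(1-\eta)\mathbb B^d$, and each lies within distance $\eta$ of its center. Comparing volumes, we get $|G|=2^{O(d)}$. We also get that a ball of radius $\theta^j+\eta$ contains at most a fraction $((\theta^j+2\eta)/(1-\eta))^d$ of $G$.

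Choose the values $v(\sigma)$ independently and uniformly from $G$. A *configuration* consists of a point $a\in G$, an index $j$, and $L+1$ distinct words of $\Sigma^m$ that share their last $m-j$ letters. It is *bad* if all these words are mapped within $\theta^j+\eta$ of $a$. Any violation of the lemma produces a bad configuration.

The expected number of bad configurations is at most $m|G|\nu^{md}\xi^{d(L+1)}$. This is below $1$ for all $d$ if $L$ is a large enough constant. There are $2^{O(d)}$ configurations, so the method of conditional expectations finds a map without bad configurations in time $2^{O(d)}$. □

*Proof of Proposition 3.*

**Parameters.** Choose a rational $\epsilon'\in(\epsilon,1)$ with $\Gamma(\epsilon')>\Gamma'$. For rational $\theta<1$, let $m$ be the largest integer with $\theta^{2m}>\epsilon'$, and put $S:=\sum_{j=1}^m(1-\epsilon'\theta^{-2j})$. As $\theta\to1$, the Riemann sum $S\ln(1/\theta)$ converges to

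$$\int_0^{\frac12\ln(1/\epsilon')}(1-\epsilon'e^{2s})\,ds=\Gamma(\epsilon').$$

We can therefore fix $\theta$ and a rational $\nu\in(1,1/\theta)$ with $S\ln\nu>\Gamma'$. Let $L$ be given by Lemma 2. Let $t$ be a large integer constant, chosen below, and put $t_j:=\lceil t(1-\epsilon'\theta^{-2j})\rceil\in\{1,\dots,t\}$.

Let $q$ be the power of two with $N^2\le q<2N^2$, and set

$$b:=\Big\lceil\frac{N}{(t_1+\dots+t_m)\log_2q}\Big\rceil,\qquad d:=\Big\lceil\frac{b\ln q}{\ln\nu}\Big\rceil.$$

Then $b\le N$. Since $\sum_jt_j\ge tS$, for large $N$ we have

$$td\le\frac{N\ln2}{S\ln\nu}+O(\log N)\le\frac{N\ln2}{\Gamma'}.\tag{6}$$

Let $\Sigma$ be the space of polynomials of degree less than $b$ over $\mathbb F_q$. As $|\Sigma|=q^b\le\nu^d$, Lemma 2 provides a map $v:\Sigma^m\to\mathbb B^d$.

**Encoding of assignments.** Fix $t$ distinct elements of $\mathbb F_q$. Let $\mathrm{RS}_j\subseteq\mathbb F_q^t$ consist of the evaluations, at these elements, of all polynomials of degree less than $t_j$. Any $t_j$ coordinates of a vector of $\mathrm{RS}_j$ can be chosen freely, and they determine the others linearly.

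Call $Z\in\Sigma^t$ a *$j$-codeword* if $(Z_i(\beta))_{i=1}^t\in\mathrm{RS}_j$ for every $\beta\in\mathbb F_q$. By linearity, any $t_j$ prescribed entries extend to a unique $j$-codeword.

A *table* is an array $X\in\Sigma^{t\times m}$. We call $X_i:=(X_{i1},\dots,X_{im})$ its $i$-th *word* and $(X_{1j},\dots,X_{tj})$ its $j$-th *level*. Fix a set $E\subseteq\mathbb F_q$ with $|E|=b$. The field elements $X_{ij}(\beta)$ with $j\le m$, $i\le t_j$, and $\beta\in E$ have at least $N$ bits in total. Associate each Boolean variable with a different one of these bits, and say that it is *stored at* the corresponding $\beta$.

Every table now defines a truth assignment. By interpolation, every truth assignment is defined by some table whose $j$-th level is a $j$-codeword for all $j$.

For $J\subseteq\mathbb F_q$, a *$J$-view* is an array of field elements $V_{ij\beta}$, indexed by $i\le t$, $j\le m$, and $\beta\in J$. The $J$-view of a table $X$ has entries $X_{ij}(\beta)$. A $J$-view is *valid* if

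- $(V_{ij\beta})_{i=1}^t\in\mathrm{RS}_j$ for all $j$ and all $\beta\in J$, and
- its bits satisfy every clause whose variables are all stored at elements of $J$.

**The instance.** Put $Q:=(L+1)^{tm}$. The variables of the instance are

- a probability vector $\mu_i$ on $\Sigma^m$, for each $i\le t$;
- a probability vector $\lambda_J$ on the valid $J$-views, for each $J\subseteq\mathbb F_q$ with $1\le|J|\le\ell Q+1$.

For each $i$ and $J$, we require the array $(V_{ij\beta})_{j\le m,\beta\in J}$ under $V\sim\lambda_J$ to have the same distribution as $(\sigma_j(\beta))_{j\le m,\beta\in J}$ under $\sigma\sim\mu_i$. These requirements are linear equations.

With $y_i:=\sum_\sigma\mu_i(\sigma)v(\sigma)\in\mathbb B^d$, the objective is

$$g:=\frac1t\sum_{i=1}^t\Big(\sum_\sigma\mu_i(\sigma)\|v(\sigma)\|^2-\|y_i\|^2\Big)=\frac1t\sum_{i=1}^t\mathbb E_{\sigma\sim\mu_i}\|v(\sigma)-y_i\|^2.\tag{7}$$

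The first expression is a concave quadratic of rank at most $td$, so (6) gives the rank bound. It also shows that $g\le1$ on the feasible region, and the second expression shows that $g\ge0$. This proves (a).

The number of sets $J$ and of $J$-views is polynomial in $N$. The construction therefore takes time $2^{Cd}N^{O(1)}$, where $C$ depends only on $m,\theta,\nu$, and not on $t$. By (6), we can fix $t$ so large that $Cd\le\gamma N/2$. The total time is then $O(2^{\gamma N})$.

If the formula is satisfiable, encode a satisfying assignment by a table $X$ whose levels are codewords. Let $\mu_i$ be the point mass at $X_i$, and let $\lambda_J$ be the point mass at the $J$-view of $X$. This point is feasible and has $g=0$, which proves (b).

**Unsatisfiable formulas.** Suppose, for a contradiction, that the formula is unsatisfiable and that a feasible point $(\mu,\lambda)$ has $g\le\epsilon$.

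We first use the vectors $y_i$ to define a bounded number of candidate tables. For $j=m+1,m,\dots,1$ we define a family $\mathcal C_j$ of partial tables, consisting of levels $j,\dots,m$. The family $\mathcal C_{m+1}$ contains only the empty table. For $Y\in\mathcal C_{j+1}$ and $i\le t$, let

$$A_i(Y):=\{\sigma_j:\ \sigma\in\Sigma^m,\ \sigma_l=Y_{il}\text{ for all }l>j,\ \|v(\sigma)-y_i\|\le\theta^j\}.$$

Lemma 2 gives $|A_i(Y)|\le L$. The family $\mathcal C_j$ consists of all $(Z,Y)$, where $Y\in\mathcal C_{j+1}$ and $Z$ is a $j$-codeword with $Z_i\in A_i(Y)$ for at least $t_j$ indices $i$. Those entries determine $Z$, so each $Y$ has at most $(L+1)^t$ extensions. Hence $|\mathcal C_j|\le Q$ for all $j$.

Call a word $\sigma$ *deceptive for $(i,\beta)$* if, for some $j\le m$ and $Y\in\mathcal C_j$, we have $\sigma_j\ne Y_{ij}$ but $\sigma_j(\beta)=Y_{ij}(\beta)$. Distinct polynomials of $\Sigma$ agree at fewer than $b$ points. So, for given $\sigma$ and $i$, this happens for at most $mQb$ values of $\beta$. By averaging, for large $N$ there is $\beta_0\in\mathbb F_q$ with

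$$\sum_{i=1}^t\Pr_{\sigma\sim\mu_i}[\sigma\text{ is deceptive for }(i,\beta_0)]\le\frac{tmQb}{q}\le\frac{tmQ}{N}<1-\frac{\epsilon}{\epsilon'}.\tag{8}$$

For each table in $\mathcal C_1$, select a clause that its assignment violates. Let $J$ consist of $\beta_0$ and the elements at which the variables of the selected clauses are stored. Then $|J|\le\ell Q+1$, and *no table in $\mathcal C_1$ has a valid $J$-view*.

Draw $V$ from $\lambda_J$. Then, for each $i$, draw $X_i$ from $\mu_i$ conditioned on $X_{ij}(\beta)=V_{ij\beta}$ for all $j$ and all $\beta\in J$. The linear equations of the instance ensure that this is well defined, and that each $X_i$ has distribution $\mu_i$. The $J$-view of the random table $X$ is always valid.

By (7) and Markov's inequality, the inequality

$$\frac1t\sum_{i=1}^t\|v(X_i)-y_i\|^2\le\epsilon'\tag{9}$$

fails with probability at most $\epsilon/\epsilon'$. In view of (8), we can fix an outcome $X$ that satisfies (9) and in which no word $X_i$ is deceptive for $(i,\beta_0)$.

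**Claim 3.** $X\in\mathcal C_1$.

*Proof of claim.* We show by downward induction on $j$ that levels $j,\dots,m$ of $X$ form a member of $\mathcal C_j$. This is trivial for $j=m+1$. Assume that levels $j+1,\dots,m$ form some $Y\in\mathcal C_{j+1}$.

By (9), at most $t\epsilon'\theta^{-2j}$ indices $i$ have $\|v(X_i)-y_i\|>\theta^j$. So at least $t_j$ indices satisfy $X_{ij}\in A_i(Y)$. Let $Z$ be the $j$-codeword that agrees with level $j$ of $X$ on $t_j$ of these indices. Then $(Z,Y)\in\mathcal C_j$.

The $J$-view of $X$ is valid and $\beta_0\in J$, so $(X_{ij}(\beta_0))_i$ lies in $\mathrm{RS}_j$. So does $(Z_i(\beta_0))_i$. The two vectors agree in $t_j$ coordinates, and hence they are equal. Since no $X_i$ is deceptive for $(i,\beta_0)$, it follows that $X_{ij}=Z_i$ for every $i$. ◇

Thus $X$ is a table in $\mathcal C_1$ with a valid $J$-view. This contradiction proves (c). □

*Proof of Theorem 3.* Run the approximation algorithm on the instance of Proposition 3. By (a)–(c), it returns a feasible point of value at most $\epsilon$ if and only if the formula is satisfiable. For a randomized algorithm, this test is correct with probability at least $2/3$. Let $C\ge1$ be the exponent of $\varphi$ in the running time.

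For (i), the rank is $O(N)$ and $\varphi=O(2^{\gamma N})$. So 3-SAT would be solved in time $2^{(C\gamma+o(1))N}$ for every $\gamma>0$, contradicting ETH.

For (ii), the assumption on $c$ says that $\ln c<\Gamma(\epsilon)$. Choose $\Gamma'$ strictly between these two values, and choose $\gamma>0$ so that $\delta:=1-\ln c/\Gamma'-C\gamma$ is positive. Then $\ell$-SAT would be solved in time $O(2^{(1-\delta)N})$ for every $\ell$, with $\delta$ independent of $\ell$. This contradicts SETH. □

*Proof of Corollary 1.* The first statement follows from Theorem 1(ii), because $\tau$ is polynomial for fixed $p$ [14] and $k^{O(\log k)}\epsilon^{-k/2}=2^{O(k)}$.

For the second, take the instance of Proposition 3 with $\ell=3$. Add $p$ integer variables fixed to zero, and pad with redundant constraints until $\varphi=\Theta(2^{\gamma N})$. Then $k=O(\log\varphi)$, so $k\le\alpha(\varphi)\log\varphi$ for large $N$. An algorithm with running time $O(\varphi^C)$, where $C\ge1$, would solve 3-SAT in time $O(2^{C\gamma N})$ for every $\gamma>0$, contradicting ETH. □
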